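# Correlated Noise for Manifold-Valued Neural Diffusion Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** A diffusion model over vector-valued functions can drive the data towards a Gaussian process with continuous samples while working only with finite marginals. For manifold-valued functions, the geometric neural diffusion processes of Mathieu et al. (2023) instead noise each input independently. We ask when a correlated alternative exists. For functions $\mathbb R^N\to\mathcal M$ with $\mathcal M$ closed, a consistent noising process with a continuous limit exists if and only if $\pi_1(\mathcal M)=\dots=\pi_N(\mathcal M)=0$. On spheres and projective spaces we show that an equivariant Markov process attains this bound, and we compute the two-point law of its limit. For a kernel of Hölder index $H$, the limit has continuous samples if and only if $N<Hm$, where $\pi_m(\mathcal M)$ is the first nonzero homotopy group. For trajectories on the two-sphere, a Matérn kernel gives a continuous limit exactly when its smoothness exceeds $1/2$.

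## 1 Introduction

Diffusion models have been carried from Euclidean space to Riemannian manifolds (De Bortoli et al., 2022) and to spaces of functions (Dutordoir et al., 2023; Kerrigan et al., 2023). The geometric neural diffusion processes of Mathieu et al. (2023) combine the two, and are specified through finite marginals. A function observed at finitely many inputs can thus be noised without knowing its other values.

That construction treats its two kinds of output differently. Vector-valued functions are driven by an Ornstein–Uhlenbeck (OU) process towards a Gaussian process with a chosen kernel. Manifold-valued functions, such as cyclone tracks or robot joint angles, receive independent noise at each input and lose their continuity at once. The reason given is that Gaussian processes need a linear structure.

In this work, we ask whether a correlated analogue of the OU process exists nonetheless. The answer depends on topology, and the two examples above fall on opposite sides: there is one for cyclone tracks and none for joint angles.

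We make three contributions. (a) We characterise the closed manifolds that admit a consistent noising process with a continuous limit. (b) On spheres and projective spaces, we identify the limit obtained by projecting correlated Gaussian noise onto the tangent spaces. (c) We find the exact kernel roughness at which this limit loses continuity, including the critical case. This last result is our main one.

## 2 Background

**Noising on finite marginals.** Let $k$ be a kernel on $\mathbb R^N$ with $k(x,x)=1$, and let $V$ be a Euclidean space. Let $(\mathbf B_t(x))_{t\in\mathbb R}$ be jointly Gaussian standard Brownian motions in $V$, whose simultaneous increments at $x$ and $x'$ have covariance $k(x,x')\,\mathrm{Id}\,\mathrm dt$. With zero mean and a constant schedule, the Euclidean process of Mathieu et al. (2023) is

$$\mathrm d\mathbf Y_t(x)=-\tfrac12\mathbf Y_t(x)\,\mathrm dt+\mathrm d\mathbf B_t(x).\tag{1}$$

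Each finite marginal evolves on its own. If $k$ is Hölder and the data are continuous, then $\mathbf Y_t$ converges in law, locally uniformly, to $\mathrm{GP}(0,k)$.

**Spheres and projective spaces.** These spaces can be treated together as the primitive idempotents of a simple Euclidean Jordan algebra $V$ (Faraut and Korányi, 1994, Chs. IV–V). The product of $V$ is commutative with unit $e$, and each multiplication operator $L(b):c\mapsto bc$ is symmetric. We write $\operatorname{tr}b=\langle b,e\rangle$.

- For $\mathbb{KP}^\ell$, with $\mathbb K=\mathbb R,\mathbb C,\mathbb H$, or $\mathbb K=\mathbb O$ and $\ell=2$, the space $V$ consists of the Hermitian matrices of size $\ell+1$, with the symmetrised product and the trace inner product. Here $\mathcal M$ is the set of rank-one projectors and $m=\dim_{\mathbb R}\mathbb K$.
- For $\mathcal S^d$, take $V=\mathbb R\oplus\mathbb R^{d+1}$ with product $(\alpha,\mathbf u)(\alpha',\mathbf u')=(\alpha\alpha'+\mathbf u\cdot\mathbf u',\alpha\mathbf u'+\alpha'\mathbf u)$ and inner product $2(\alpha\alpha'+\mathbf u\cdot\mathbf u')$. Here $\mathcal M=\{\frac12(1,\mathbf u):|\mathbf u|=1\}$ and $m=d$.

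In each case $\pi_m(\mathcal M)$ is the first nonzero homotopy group. Put $d=\dim\mathcal M$ and $\gamma=(d+m)/2$. We use three standard facts.

**(F1)** The set $\mathcal M$ spans $V$. Each $y\in\mathcal M$ satisfies $y^2=y$ and $|y|^2=\operatorname{tr}y=1$. The orthogonal projection onto $\mathrm T_y\mathcal M$ is $P_yb=2(by-\langle b,y\rangle y)$.

**(F2)** For $y,y'\in\mathcal M$ we have $\langle y,y'\rangle\in[0,1]$. Isometries of $\mathcal M$ extend to orthogonal automorphisms of $V$, and act transitively on pairs with a given inner product.

**(F3)** If $U$ is uniform on $\mathcal M$, then $\langle U,y\rangle\sim\mathrm{Beta}(m/2,d/2)$.

## 3 Correlated noising of manifold-valued functions

### 3.1 Topological obstructions

In this subsection $\mathcal M$ is any closed connected Riemannian manifold of positive dimension. We give $\mathsf C=\mathrm C(\mathbb R^N,\mathcal M)$ the topology of locally uniform convergence.

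A *noising process* assigns to each smooth $f:\mathbb R^N\to\mathcal M$ the law of a jointly continuous random field $(\mathbf Y^f_t(x))_{t\ge0,\,x\in\mathbb R^N}$ with $\mathbf Y_0^f=f$.

- It is *consistent* if, for each finite $F\subset\mathbb R^N$, the law of $(\mathbf Y^f_t(x))_{t\ge0,\,x\in F}$ depends only on $f|_F$.
- It has the *continuous limit* $\mu$ if the law of $\mathbf Y_t^f$ converges weakly on $\mathsf C$ to $\mu$ for every smooth $f$.

No Markov property is assumed. The definition therefore also covers pointwise interpolations of the kind used in flow matching, whenever they are jointly continuous.

**Theorem 3.1 (Existence of a continuous limit).** *A consistent noising process with a continuous limit exists if and only if $\pi_1(\mathcal M)=\dots=\pi_N(\mathcal M)=0$. In that case the limit can be any law carried by smooth maps.*

All maps $\mathbb R^N\to\mathcal M$ are homotopic, so the obstruction comes from consistency. The values on the boundary of a small disc evolve without knowledge of its interior, and so cannot undo a homotopy class hidden there.

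One could ask for less, namely a continuous invariant law, with no convergence in $\mathsf C$. For nondegenerate diffusions, a nontrivial fundamental group rules this out too.

**Theorem 3.2 (No continuous invariant law).** *Suppose $\pi_1(\mathcal M)\ne0$, and let $(\mathbf Y_t(x))$ be a jointly continuous random field in $\mathcal M$. Assume that for all $x\ne x'$, conditionally on $\mathbf Y_0$, the pair $(\mathbf Y_t(x),\mathbf Y_t(x'))$ is a diffusion on $\mathcal M^2$ with a smooth elliptic generator depending only on $x,x'$. Then the law of $\mathbf Y_t$ on $\mathsf C$ is not constant in $t$.*

Both theorems are proved in App. B.

### 3.2 An equivariant Markov process

From now on $\mathcal M$ is a sphere or a projective space.

**Noising process.** We drop the drift in (1) and project the noise:

$$\mathrm d\mathbf Y_t(x)=P_{\mathbf Y_t(x)}\circ\mathrm d\mathbf B_t(x).\tag{2}$$

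This Stratonovich equation is consistent, and each $\mathbf Y_t(x)$ is a Brownian motion on $\mathcal M$. By (F2) it is equivariant under $\mathrm{Isom}(\mathcal M)$. It is also $\mathrm E(N)$-equivariant when $k$ depends only on $|x-x'|$. The white kernel gives the process of Mathieu et al. (2023).

Although (2) has no restoring force, solutions driven by the same noise attract each other. This effect takes over the role of the drift in (1).

**Proposition 3.3 (Limiting process).** *Equation (2) has a stationary solution $(a_t(x))$ such that, for every initial function $f$, every $x$ and every $q\in(0,m)$,*

$$\mathbb E|\mathbf Y^f_t(x)-a_t(x)|^q\le2^{q/2}\mathrm e^{-q(m-q)t}.\tag{3}$$

*Each $a_0(x)$ is uniform. If $\rho=k(x,x')\in(-1,1)$, then $(a_0(x),a_0(x'))$ has density*

$$p_\rho(y,y')=\frac{(1-\rho)^{m/2}(1+\rho)^{d/2}}{(1+\rho-2\rho\langle y,y'\rangle)^{(d+m)/2}}\tag{4}$$

*with respect to the uniform probability measure on $\mathcal M^2$.*

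On the unit sphere, (4) reads $(1-\rho^2)^{d/2}(1-\rho\,\mathbf u\cdot\mathbf u')^{-d}$. This is a spherical Cauchy density (Kato and McCullagh, 2020), with its concentration set by the kernel.

**Denoising process.** Fix inputs $x^1,\dots,x^n$ with invertible Gram matrix $\mathrm K$. The marginal process on $\mathcal M^n$ is elliptic, so it has a smooth positive density $p_t$ for $t>0$. Its time reversal (App. C.2) is

$$\mathrm d\bar{\mathbf Y}^j_t=P_{\bar{\mathbf Y}^j_t}\sum_l\mathrm K_{jl}\big\{\nabla_l\log p_{T-t}(\bar{\mathbf Y}_t)-(d+m)\bar{\mathbf Y}^l_t\big\}\mathrm dt+P_{\bar{\mathbf Y}^j_t}\circ\mathrm d\mathbf B_t(x^j).\tag{5}$$

As in the Euclidean case, the only term to be learnt is the score preconditioned by $\mathrm K$.

### 3.3 The continuity threshold

**Theorem 3.4 (Sharp threshold).** *Assume $1-k(x,x')\le C|x-x'|^{2H}$ for some $H\in(0,1]$, and let $D\subset\mathbb R^N$ be a closed ball.*

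*(a) If $N<Hm$, then $a_t$ has a continuous version. For every $H$-Hölder $f$ on $D$, every $q\in(N/H,m)$ and every $\lambda<(q-N/H)(m-q)$,*

$$\mathbb E\sup_{x\in D}|\mathbf Y_t^f(x)-a_t(x)|^q\le C'\mathrm e^{-\lambda t}.$$

*(b) If $1-k(x,x')\ge c|x-x'|^{2N/m}$ on $D\times D$ for some $c>0$, then no continuous process on $D$ has the finite marginals of $a_0$.*

*In particular, if $1-k(x,x')\asymp|x-x'|^{2H}$ near the diagonal, then the limit has continuous samples if and only if $N<Hm$.*

For $H=1$ the condition is $N<m$, which is the condition of Theorem 3.1. With a smooth kernel, (2) therefore has a continuous limit whenever any consistent noising process has one. By (a), running (2) from a constant for time $O(\log(1/\varepsilon))$ samples this limit to uniform accuracy $\varepsilon$, however many inputs in $D$ are queried.

To explain (b), note that the flow at each input has an attracting point, determined by the past noise. It also has a repelling set of codimension $m$, determined by the future noise. As $x$ varies, one expects the two to collide when $N>Hm$, which tears the limit. At $N=Hm$ this picture is inconclusive, since planar Brownian motion, for example, does not hit points. Our proof uses near collisions. An approach within $\mathrm e^{-T}$ has probability at least of order $1/T$ and disturbs a continuous stationary solution for a time of order $T$. The divergence of $\sum1/T$ then contradicts stationarity.

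## 4 Related work

**Functional diffusion models.** Correlated noise is standard for Hilbert-space diffusion models (Kerrigan et al., 2023), including recent models of trajectories (Chang et al., 2026). Wrapped Gaussian processes (Mallasto and Feragen, 2018) provide continuous manifold-valued priors, but no consistent Markov noising process. Geometric stochastic heat equations (Bruned et al., 2022) evolve continuous loops. They couple neighbouring inputs through a Laplacian, so they are not consistent.

**Diffusions on spaces of maps.** Driving each input of a map by correlated noise is classical (Malliavin, 1990; Brzeźniak and Elworthy, 2000), and we claim no novelty for equation (2) itself. For spin systems on $\mathcal S^2$ with coloured noise, Gao et al. (2020) showed that cross-product noise preserves the intended Gibbs measure while orthogonally projected noise does not. They explored the latter numerically. Formula (4) gives its two-point law when there is no interaction energy.

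**Stability of stochastic flows.** The closest earlier work is that of Elworthy and Rosenberg (1996). They proved that a strongly $q$-th moment stable flow forces $\pi_1=\dots=\pi_q=0$, and obtained the moment exponent of the gradient flow on spheres that appears in (3). The principle that contraction must kill homotopy classes is theirs. Theorem 3.1 requires no flow, derivative or rate, allows nonconstant limits, and has a converse. Synchronisation under common noise, which is the case $k\equiv1$, goes back to Baxendale (1986) and has recently been studied by Engel and Shalova (2026). Our results concern the random field that arises when the noise varies with the input.

**Random products depending on a parameter.** Collisions of attracting and repelling directions are central to the work of Deroin and Dujardin (2012) on holomorphic families, and of Gorodetski and Kleptsyn (2021) on smooth monotone families. Our parameter dependence is rough, and the threshold depends on its roughness. The proof combines the classical second moment method for hitting probabilities with the return-time argument of Kac (1947).

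## 5 Examples

A Matérn kernel of smoothness $\nu\ne1$ has $1-k\asymp|x-x'|^{2\min(\nu,1)}$ near the diagonal. At $\nu=1$ there is an extra logarithmic factor, so the upper bound holds for every $H<1$ and the quadratic lower bound still holds. By Theorem 3.4, the limit of (2) is continuous exactly when $N<m\min(\nu,1)$. The squared exponential kernel behaves like $\nu>1$.

| Data | Functions | Continuous limit |
|---|---|---|
| Cyclone tracks | $\mathbb R\to\mathcal S^2$ | for (2), iff $\nu>1/2$ |
| Evolving planar shapes | $\mathbb R\to\mathbb{CP}^\ell$ | for (2), iff $\nu>1/2$ |
| Unit quaternion paths | $\mathbb R\to\mathcal S^3$ | for (2), iff $\nu>1/3$ |
| Unit quaternion images | $\mathbb R^2\to\mathcal S^3$ | for (2), iff $\nu>2/3$ |
| Surface normal maps | $\mathbb R^2\to\mathcal S^2$ | for no consistent process |
| Joint angles, orientations | $\mathbb R\to\mathbb T^d$ or $\mathrm{SO}(3)$ | for no consistent process |

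The exponential kernel for cyclone tracks is exactly critical, and its limit is discontinuous. Lifting orientation paths to $\mathcal S^3$ removes the obstruction in the last row, but the lift requires knowledge of the path between the observed inputs.

## 6 Discussion

We have determined when manifold-valued functions can be noised consistently towards a continuous limit. On spheres and projective spaces, projected Gaussian noise does so whenever topology permits, and we have found how rough its kernel may be.

Several limitations remain. First, the process built for Theorem 3.1 need not be Markov, and we obtain equivariant Markov processes only on spheres and projective spaces. Second, the roughness threshold is proved for (2), and we do not claim it for every equation driven by the same noise. Third, we have no closed form for the transition densities of (2), so training would require simulation. Finally, our results are theoretical, and we have not tested whether correlated noise improves trained models.

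---

# Supplementary material

## A Organisation of appendices

App. B proves Theorems 3.1 and 3.2. App. C studies the finite marginals of (2) and proves Proposition 3.3. App. D proves Theorem 3.4. Constants $c,C>0$ may change from line to line.

## B Topological obstructions

Let $\iota>0$ be the injectivity radius of $\mathcal M$. Open balls of radius $\iota$ are contractible.

### B.1 Proof of Theorem 3.1

**Necessity.** Suppose that $\pi_j(\mathcal M)\neq0$ for some $1\le j\le N$, and that a consistent process has the continuous limit $\mu$. For a closed $j$-disc $D\subset\mathbb R^j\times\{0\}$ with $0\in\partial D$, consider the open set

$$\mathsf S=\{f\in\mathsf C:\ \sup\nolimits_{x\in D}\operatorname{dist}(f(x),f(0))<\iota\}.$$

Samples of $\mu$ are continuous, so we can take $D$ small enough that $\mu(\mathsf S)>1/2$.

Let $f_0\equiv y_0$. Let $f_1$ be smooth and equal to $y_0$ on $\partial D$, with $f_1|_D$ representing a nonzero element of $\pi_j(\mathcal M,y_0)$. By consistency and continuity, the restrictions of $\mathbf Y^{f_0}$ and $\mathbf Y^{f_1}$ to $[0,\infty)\times\partial D$ have the same law. Using regular conditional distributions, couple the two processes so that these restrictions coincide.

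Gluing $\mathbf Y_t^{f_0}|_D$ to $\mathbf Y_t^{f_1}|_D$ along $\partial D$ gives maps $\Phi_t:\mathcal S^j\to\mathcal M$ that depend continuously on $t$. As $\Phi_0$ is not null-homotopic, no $\Phi_t$ is.

By the portmanteau theorem, for large $t$ each of $\mathbf Y_t^{f_0}$ and $\mathbf Y_t^{f_1}$ lies in $\mathsf S$ with probability greater than $1/2$. With positive probability both do. Since they agree at $0$, the map $\Phi_t$ then takes values in one contractible ball, a contradiction.

**Sufficiency.** The Hurewicz theorem gives $d=\dim\mathcal M\ge N+1$. Take a smooth triangulation and let $\Sigma$ be its dual $(d-N-1)$-skeleton. The complement of $\Sigma$ deformation retracts onto the $N$-skeleton, whose inclusion in $\mathcal M$ is null-homotopic by hypothesis. Hence there is a homotopy $h_t:\mathcal M\setminus\Sigma\to\mathcal M$, $t\in[0,1]$, from the inclusion to a constant $y_0$.

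Embed $\mathcal M$ in a Euclidean space and let $\xi$ be uniform on a small ball centred at the origin. Let $\psi_\xi(y)$ be the point of $\mathcal M$ nearest to $y+\xi$. The maps $\psi_\xi$ are uniformly Lipschitz, and the density of $\psi_\xi(y)$ is bounded uniformly in $y$. Therefore

$$\mathbb P\big(\operatorname{dist}(\psi_\xi(y),\Sigma)<\varepsilon\big)\le C\varepsilon^{N+1}.$$

A bounded subset of $\mathbb R^N$ is covered by $O(\varepsilon^{-N})$ balls of radius $\varepsilon$. Taking a union bound and letting $\varepsilon\to0$, we see that $\psi_\xi\circ f$ almost surely avoids $\Sigma$, for each smooth $f$.

The path $\psi_{t\xi}\circ f$, followed by $h_t\circ\psi_\xi\circ f$, thus joins $f$ to $y_0$, and its value at $x$ depends only on $f(x)$ and $\xi$. Draw an independent $Z\sim\mu$, run the corresponding path for $Z$ backwards, and then remain at $Z$. This process is consistent and has limit $\mu$. ∎

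### B.2 Proof of Theorem 3.2

Suppose the law of $\mathbf Y_t$ is constant. Let $\Pi$ be the space of paths in $\mathcal M$ modulo homotopy with fixed endpoints. The endpoint map makes $\Pi$ a connected covering of $\mathcal M^2$, with fibres $\Pi_z$ of cardinality $|\pi_1(\mathcal M)|$.

Fix $x\ne x'$, and let $\zeta_t\in\Pi$ be the class of $\mathbf Y_t$ restricted to the segment $[x,x']$. By joint continuity, $\zeta_t$ is the continuous lift of the endpoint process. It is therefore a non-explosive elliptic diffusion on $\Pi$, and the law of $\zeta_0$ is invariant for it.

Let $\varpi$ be the law of the endpoints and set

$$\hat\varpi(E)=\int\#(E\cap\Pi_z)\,\varpi(\mathrm dz).$$

Lifting a path gives a bijection between fibres, and $\varpi$ is invariant for the endpoint process. Hence $\hat\varpi$ is a $\sigma$-finite invariant measure on $\Pi$.

An elliptic diffusion on a connected manifold that has an invariant probability is Harris recurrent, and its $\sigma$-finite invariant measure is then unique up to a factor (Khasminskii, 1960; Azéma et al., 1967). So $\pi_1(\mathcal M)$ is finite and $\zeta_0$ has law $\hat\varpi/|\pi_1(\mathcal M)|$.

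Each fibre contains at most one class represented by a path that stays in the open ball of radius $\iota$ about its starting point. Thus

$$\mathbb P\Big(\sup_{x''\in[x,x']}\operatorname{dist}(\mathbf Y_0(x''),\mathbf Y_0(x))<\iota\Big)\le\frac1{|\pi_1(\mathcal M)|}\le\frac12 .$$

Letting $x'\to x$ contradicts the continuity of $\mathbf Y_0$. ∎

## C Finite marginals of the projected process

### C.1 Linear representation

Let $g_{t',t}(x)\in\mathrm{GL}(V)$, for $t\ge t'$, solve

$$\mathrm d_tg=2L(\circ\,\mathrm d\mathbf B_t(x))\,g,\qquad g_{t',t'}=\mathrm{Id}.$$

Suppose $\mathbf Y$ solves (2) from $y$ at time $t'$, and put $Z_t=\exp\int_{t'}^t2\langle\mathbf Y,\circ\,\mathrm d\mathbf B\rangle$. By (F1), $\mathrm d(Z\mathbf Y)=2L(\circ\,\mathrm d\mathbf B)Z\mathbf Y$, so $g_{t',t}y=Z_t\mathbf Y_t$. Hence $g_{t',t}$ preserves the cone $(0,\infty)\mathcal M$, and

$$\mathbf Y_t=g_{t',t}\cdot y,\qquad\text{where }g\cdot y=gy/\operatorname{tr}(gy).$$

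The same computation with a linear driving path shows that every $\exp L(b)$ preserves the cone.

The flow is the limit of ordered products of the symmetric matrices $\exp(2L(\Delta\mathbf B))$ over fine partitions, and transposition reverses their order. So $g_{t',t}^\top$ is the flow from $-t$ to $-t'$ driven by $(-\mathbf B_{-\tau})_{\tau\in\mathbb R}$, which has the same law as $\mathbf B$.

For every $q\ge2$, the Burkholder–Davis–Gundy and Gronwall inequalities give

$$\mathbb E\sup_{t\le T}\|g_{0,t}(x)^{\pm1}-g_{0,t}(x')^{\pm1}\|^q\le C_{q,T}(1-k(x,x'))^{q/2}.$$

Under the hypothesis of Theorem 3.4, Kolmogorov's criterion yields jointly continuous versions, and $\sup_{x\in D}\|g_{0,t}(x)^{\pm1}\|$ has all moments. In particular, (2) is then a noising process in the sense of Sec. 3.1.

### C.2 Generator and time reversal

Write $s=\langle y,y'\rangle$. By (F1), $P_{y'}y=P_yy'+2s(y-y')$ and $P_yy=P_ye=0$. It follows that

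$$|P_yy'|^2=\langle P_yy',y'\rangle=2s(1-s),\qquad P_yP_{y'}y=(1-2s)P_yy'.\tag{6}$$

As a function of $y$, the gradient of $s$ is $P_yy'$, and by (F2) its Laplacian is a function of $s$. Integration by parts against the law in (F3) gives $\Delta s=m-2\gamma s$. Since $\mathcal M$ spans $V$,

$$\Delta y=me-2\gamma y,\qquad\text{and hence}\qquad e=\frac{2\gamma}m\int y\,\mathrm dy,\tag{7}$$

where $\mathrm dy$ is the uniform probability measure.

Let $(b_i)$ be an orthonormal basis of $V$, and let $X_i^j=P_{y_j}b_i$ act on the $j$-th factor of $\mathcal M^n$. The marginal process has generator and diffusion matrix

$$\mathcal G=\tfrac12\sum_{i,j,l}\mathrm K_{jl}X_i^lX_i^j,\qquad\mathsf A_{jl}=\mathrm K_{jl}P_{y_j}P_{y_l}.$$

This is elliptic when $\mathrm K$ is invertible. By (7), $\operatorname{div}X_i^l=\langle b_i,me-2\gamma y_l\rangle$. For any smooth $p>0$, expanding the divergence gives

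$$\mathcal G\phi=\frac{\operatorname{div}(p\mathsf A\nabla\phi)}{2p}-\frac12\langle\mathsf v[p],\nabla\phi\rangle,\qquad\mathsf v_j[p]=P_{y_j}\sum_l\mathrm K_{jl}(\nabla_l\log p-2\gamma y_l).\tag{8}$$

The time-reversed generator is $\phi\mapsto p^{-1}\{\mathcal G^*(p\phi)-\phi\,\mathcal G^*p\}$ with $p=p_{T-t}$ (Haussmann and Pardoux, 1986). By (8) it equals $\mathcal G+\langle\mathsf v[p],\nabla\rangle$, which is (5).

### C.3 The two-point motion

Take $n=2$ with correlation $\rho$, write $\mathcal G_\rho$ for the generator, and put $w=1+\rho-2\rho s$. Let $F$ be the distribution function of $\mathrm{Beta}(m/2,d/2)$, so that $F(\varepsilon)\asymp\min(1,\varepsilon^{m/2})$.

**Lemma C.1.** *For $|\rho|<1$, the function $p_\rho$ is an invariant probability density. If $(y,y')$ has this law and $0\le\rho<1$, then for all $z\in\mathcal M$ and $\varepsilon>0$,*

$$\mathbb P(\langle y',z\rangle<\varepsilon\mid y)\le F\big(2\varepsilon/(1-\rho)\big).\tag{9}$$

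*Proof.* We have $\nabla_y\log p_\rho=2\gamma\rho P_yy'/w$, and symmetrically in $y'$. By (6),

$$\mathsf v_1[p_\rho]=2\gamma\rho\Big(\frac{1+\rho(1-2s)}w-1\Big)P_yy'=0,$$

and likewise $\mathsf v_2[p_\rho]=0$. By (8), $p_\rho$ is reversible.

Let $\mathrm e^\tau=(1+\rho)/(1-\rho)$ and $h=\exp(\tau L(y))$. Since $L(y)y=y$ and $L(y)(e-y)=0$, we have $hy=\mathrm e^\tau y$ and $he=e+(\mathrm e^\tau-1)y$. By the symmetry of $h$, for $U\in\mathcal M$,

$$\operatorname{tr}(hU)=1+(\mathrm e^\tau-1)\langle U,y\rangle,\qquad\langle hU,y\rangle=\mathrm e^\tau\langle U,y\rangle.$$

Thus $U\mapsto h\cdot U$ multiplies the odds $s/(1-s)$ of the inner product with $y$ by $\mathrm e^\tau$. It also commutes with the stabiliser of $y$. For uniform $U$, (F2), (F3) and a change of variables show that $h\cdot U$ has density

$$\mathrm e^{-\tau m/2}(1-s+\mathrm e^{-\tau}s)^{-\gamma}=p_\rho(y,\cdot).$$

In particular $p_\rho$ is normalised. If $\rho\ge0$, then $\operatorname{tr}(hz)$ and $\operatorname{tr}(hU)$ lie in $[1,\mathrm e^\tau]$, so

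$$\langle h\cdot U,z\rangle=\langle U,h\cdot z\rangle\frac{\operatorname{tr}(hz)}{\operatorname{tr}(hU)}\ge\mathrm e^{-\tau}\langle U,h\cdot z\rangle.$$

Now (F3) gives (9). ∎

**Lemma C.2.** *Let $0<q<m$, and let $(\mathbf Y_t,\mathbf Y_t')$ be the two-point motion started at $(y,y')$. If $\rho=1$, then*

$$\mathbb E|\mathbf Y_t-\mathbf Y_t'|^q\le\mathrm e^{-q(m-q)t}|y-y'|^q.\tag{10}$$

*For all $\rho\in[-1,1]$ and $t\ge0$, with $C$ depending only on $q$ and $\mathcal M$,*

$$\mathbb E|\mathbf Y_t-\mathbf Y_t'|^q\le C\big(|y-y'|^q+(1-\rho)^{q/2}\big).\tag{11}$$

*Proof.* By (F2), $\mathcal G_\rho$ maps functions of $s$ to functions of $s$. By (6), $\langle\mathsf A\nabla s,\nabla s\rangle=4s(1-s)w$. Under $p_\rho$, the density of $s$ is proportional to $s^{m/2-1}(1-s)^{d/2-1}w^{-\gamma}$. Reversibility and integration by parts therefore give, on functions of $s$,

$$\mathcal G_\rho=2s(1-s)w\,\partial_s^2+\{w(m-2\gamma s)+4\rho(\gamma-1)s(1-s)\}\partial_s .$$

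This extends to $\rho=\pm1$ by continuity. In terms of $u=1-s=|y-y'|^2/2$ and $\eta=1-\rho$,

$$\mathcal G_\rho=\{4su^2+O(\eta u)\}\partial_u^2+\{(4s-2m)u+O(\eta)\}\partial_u .$$

For $\phi=(u+\eta)^{q/2}$ and $u+\eta>0$, we obtain

$$\mathcal G_\rho\phi\le(sq^2-mq)\phi+C\frac{\eta}{u+\eta}\phi\le-q(m-q)\phi+C\frac{\eta}{u+\eta}\phi .$$

If $\eta=0$, distinct points never meet, by App. C.1. Localisation and Fatou's lemma then give (10).

If $\eta>0$, the last term is at most $\frac12q(m-q)\phi$ when $u/\eta$ exceeds a large constant, and is at most $C\eta^{q/2}$ otherwise. Hence $\mathcal G_\rho\phi\le-c\phi+C\eta^{q/2}$, and Gronwall's inequality gives (11). ∎

### C.4 Proof of Proposition 3.3

For $T'>T$ we have $g_{-T',t}\cdot y=g_{-T,t}\cdot(g_{-T',-T}\cdot y)$, and the two flows on the right are independent. By (10), the limit

$$a_t(x)=\lim_{T\to\infty}g_{-T,t}(x)\cdot y$$

exists in probability and does not depend on $y$. It is stationary, depends only on the noise increments before time $t$, and satisfies $a_t=g_{t',t}\cdot a_{t'}$.

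Applying (10) to the starting points $f(x)$ and $a_0(x)$ gives (3). Consequently each finite marginal of (2) has exactly one invariant law, namely the corresponding marginal of $a_0$. The uniform law is invariant for one input, and Lemma C.1 gives (4). ∎

## D Proof of Theorem 3.4

### D.1 Continuity

Fix $q\in(N/H,m)$. Passing to the limit in (11) gives

$$\mathbb E|a_t(x)-a_t(x')|^q\le C|x-x'|^{Hq}.$$

As $Hq>N$, Kolmogorov's criterion provides a continuous version. By (11), $\mathbf Y_t^f$ satisfies the same bound on $D$, uniformly in $t$.

Put $E_t=\mathbf Y_t^f-a_t$. Taking a geometric mean of these bounds with (3), for $\theta\in(0,1)$ we get

$$\mathbb E|E_t(x)-E_t(x')|^q\le C\mathrm e^{-\theta q(m-q)t}|x-x'|^{(1-\theta)Hq}.$$

If $\theta<1-N/(Hq)$, the last exponent exceeds $N$. The moment bound in Kolmogorov's criterion, together with (3) at one point, then gives $\mathbb E\sup_D|E_t|^q\le C\mathrm e^{-\theta q(m-q)t}$. Taking $\theta$ close to $1-N/(Hq)$ proves (a). ∎

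### D.2 Discontinuity

Shrink $D$ so that $k\ge0$ on $D\times D$. Let $\mathcal F^-$ and $\mathcal F^+$ be the independent $\sigma$-fields generated by the noise increments before and after time $0$. Applying App. C.4 to the reversed noise defines

$$r_t(x)=\lim_{T\to\infty}g_{t,T}(x)^\top\cdot y,\qquad\text{with}\qquad r_{t'}=g_{t',t}^\top\cdot r_t .$$

The field $r_0$ is $\mathcal F^+$-measurable and has the finite marginals of $a_0$.

Suppose that some continuous process on $D$ has these marginals. Then each $a_t$ and $r_t$ is almost surely uniformly continuous on the rational points of $D$. They are also continuous in probability, so their continuous extensions are versions, which we use from now on. For any countable set of times, the flow identities hold simultaneously at all $x\in D$.

**Step 1: near collisions.** We claim that for $\varepsilon\le1/2$ and all events $G^\pm\in\mathcal F^\pm$ of probability at least $3/4$,

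$$\mathbb P\Big(G^-\cap G^+\cap\big\{\min_D\langle a_0,r_0\rangle<\varepsilon\big\}\Big)\ge\frac c{\log(1/\varepsilon)}.\tag{12}$$

Define

$$W=\frac1{|D|F(\varepsilon)}\int_D\mathbf 1\{\langle a_0(x),r_0(x)\rangle<\varepsilon\}\,\mathrm dx .$$

By independence and (F3), $\mathbb E[W\mid\mathcal F^-]=\mathbb E[W\mid\mathcal F^+]=1$. Hence $\mathbb E[W\mathbf 1_{G^-\cap G^+}]\ge1-\frac14-\frac14=\frac12$.

Condition on $\mathcal F^+$ and apply (9). With the lower bound on $1-k$, this gives

$$\mathbb EW^2\le\frac C{F(\varepsilon)}\iint_{D^2}F\Big(\frac{2\varepsilon}{1-k(x,x')}\Big)\mathrm dx\,\mathrm dx'\le C\iint_{D^2}\min\big(\varepsilon^{-m/2},|x-x'|^{-N}\big)\mathrm dx\,\mathrm dx'\le C\log\frac1\varepsilon .$$

The Cauchy–Schwarz inequality yields (12).

**Step 2: two pathwise inequalities.** Fix a block length $t_0$, to be chosen in Step 3. Write $a_n,r_n$ for the fields at time $nt_0$, and $g_n=g_{nt_0,(n+1)t_0}$. Define the following continuous functions of $x$:

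$$z_n=\frac{g_n^\top e}{\operatorname{tr}(g_n^\top e)},\qquad\omega_n=\langle a_n,z_n\rangle=\frac{\operatorname{tr}(g_na_n)}{\operatorname{tr}(g_n^\top e)},\qquad\sigma_n=\langle a_n,r_n\rangle,\qquad\kappa_n=|z_n-r_n| .$$

By (7), $g_ne$ is a positive combination of points of $\mathcal M$. Since $\langle y,y'\rangle\le1=\langle e,y'\rangle$ on $\mathcal M$,

$$\operatorname{tr}(g_n^\top y)=\langle y,g_ne\rangle\le\langle e,g_ne\rangle=\operatorname{tr}(g_n^\top e)\qquad(y\in\mathcal M).\tag{13}$$

Using (7) again,

$$z_n=\int(g_n^\top\cdot y)\,\chi_n(y)\,\mathrm dy,\qquad\chi_n(y)=\frac{2\gamma}m\,\frac{\operatorname{tr}(g_n^\top y)}{\operatorname{tr}(g_n^\top e)}\le\frac{2\gamma}m,\tag{14}$$

where $\chi_n$ is a probability density. So $z_n$ lies in the convex hull of $\mathcal M$, and $0<\omega_n\le1$.

The identity $\langle g_na_n,r_{n+1}\rangle=\langle a_n,g_n^\top r_{n+1}\rangle$ reads $\operatorname{tr}(g_na_n)\,\sigma_{n+1}=\operatorname{tr}(g_n^\top r_{n+1})\,\sigma_n$. Together with (13) and $|a_n|=1$, this gives

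$$\sigma_{n+1}\le\sigma_n/\omega_n,\qquad\omega_n\le\sigma_n+\kappa_n.\tag{15}$$

**Step 3: typical pasts and futures.** Let $\Lambda=1-\mathbb E\log\langle U,y\rangle$, which is finite by (F3), and let $\delta=\mathrm e^{-\Lambda-2}$. The point $a_0(x)$ is uniform and independent of $g_0(x)$. By (14) and Jensen's inequality, for every $t_0$,

$$\mathbb E\log\omega_0(x)\ge1-\Lambda .$$

By (14) and the definition of $r_0$,

$$\mathbb E\kappa_0(x)\le\frac{2\gamma}m\int\mathbb E|g_0(x)^\top\cdot y-r_0(x)|\,\mathrm dy\longrightarrow0\qquad(t_0\to\infty).$$

These expectations do not depend on $x$. Fix $t_0$ so large that $\mathbb E\log(\kappa_0(x)+\delta)\le-\Lambda-1$.

The sequences $(\log\omega_n)$ and $(\log(\kappa_n+\delta))$ take values in the separable Banach space $\mathrm C(D)$. They are stationary and ergodic, being factors of the independent blocks of noise. The second is bounded. The first has integrable norm by App. C.1, since $1\ge\omega_n\ge c/(\|g_n\|\|g_n^{-1}\|)$.

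By the Banach-space ergodic theorem (Mourier, 1953), the forward and backward averages of such a sequence converge almost surely in norm to its mean. Hence there is $n_0$ such that each of the events

$$G_j^-=\Big\{\prod_{i=j-n}^{j-1}\omega_i(x)\ge\mathrm e^{-\Lambda n}\ \text{ for all }n\ge n_0,\ x\in D\Big\},\qquad j\in\mathbb Z,$$

$$G^+=\Big\{\prod_{i=0}^{n-1}(\kappa_i(x)+\delta)<\mathrm e^{-\Lambda n}\ \text{ for all }n\ge n_0,\ x\in D\Big\}$$

has probability at least $3/4$. Moreover $G_0^-\in\mathcal F^-$ and $G^+\in\mathcal F^+$.

**Step 4: a near collision delays the next typical past.** Let $J\ge1$. Suppose that $G^+$ occurs and that $\sigma_0(x)<\delta\mathrm e^{-\Lambda n_0J}$ at some $x\in D$. We show that $G_n^-$ fails for every $n$ with $n_0\le n\le n_0J$.

If it held, then $\prod_{i=0}^{n-1}\omega_i(x)\ge\mathrm e^{-\Lambda n}$. As all $\omega_i\le1$, the first inequality in (15) would give

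$$\sigma_i(x)\le\mathrm e^{\Lambda n}\sigma_0(x)<\delta\qquad(0\le i<n).$$

The second inequality in (15), together with $G^+$, would then give

$$\prod_{i=0}^{n-1}\omega_i(x)\le\prod_{i=0}^{n-1}(\kappa_i(x)+\delta)<\mathrm e^{-\Lambda n},$$

which is a contradiction.

**Step 5: conclusion.** Apply (12) to $G_0^-$ and $G^+$ with $\varepsilon=\delta\mathrm e^{-\Lambda n_0J}$. By Step 4, for every $J\ge1$,

$$\mathbb P\Big(G_0^-\setminus\bigcup_{j=1}^JG^-_{jn_0}\Big)\ge\frac cJ .$$

By stationarity, the left side is the probability of the event $G^-_{-Jn_0}\setminus\bigcup_{j=0}^{J-1}G^-_{-jn_0}$. These events are disjoint for distinct $J$, so their probabilities sum to at most $1$. This contradicts $\sum_J1/J=\infty$, and (b) follows. ∎
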